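# The Hybrid Three-Term Conjugate Gradient Algorithm without Convexity: Exact Complexity Order on Polyak–Łojasiewicz Functions and Tolerance to Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tian, Wang, Pang, Zhang and Meng proved that their hybrid three-term conjugate gradient method converges for uniformly convex functions, and that a secant-modified version satisfies $\liminf\|g_k\|=0$ without convexity. They assumed a bounded level set and a Lipschitz gradient, and gave no rate. We prove an inequality for both methods that holds for all positive step sizes. Let $f$ be bounded below and have an $L$-Lipschitz gradient on the level set. Under the Polyak–Łojasiewicz inequality with constant $\mu$, arbitrary Wolfe steps then reach relative accuracy $\varepsilon$ in $O(\frac{L+1}{\mu}\log\frac1\varepsilon)$ iterations, without convexity, restarts or an angle condition. This order is exact for the unmodified method when the Armijo constant is below $1/2$ and $L/\mu$ exceeds a constant. We also obtain last-iterate rates for analytic functions with a bounded level set, and $\liminf\|g_k\|=0$ for functions bounded below with a uniformly continuous gradient. For globally Lipschitz gradients and a relaxed backtracking search, best-iterate rates persist under bounded errors in values and gradients, down to the noise level.

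**Keywords:** three-term conjugate gradient method; nonconvex optimization; Polyak–Łojasiewicz inequality; linear convergence; worst-case complexity; inexact gradients

## 1. Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ has a continuous gradient $g$ and a finite infimum $f_*$. Conjugate gradient (CG) methods for (1) store only a few vectors and take the steps

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad \alpha_k>0.\tag{2}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$ and $\Delta=f_0-f_*$. The step size is commonly required to satisfy the Wolfe conditions

$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k,\qquad 0<\sigma_1<\sigma_2<1.\tag{3}$$

The Hestenes–Stiefel (HS) and Polak–Ribière–Polyak (PRP) methods can fail on nonconvex functions [1,2]. Zhang, Zhou and Li [3,4] added a third term to these methods, which gives sufficient descent for every line search. Tian et al. [5] combined the resulting directions with a Dai–Liao term [6]. Their method HTTCG uses $d_0=-g_0$ and

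$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-ts_k)}{\max\{y_k^Ts_k,\|g_k\|^2\}}\,s_k-\frac{g_{k+1}^Ts_k}{\max\{y_k^Ts_k,\|g_k\|^2\}}\,y_k.\tag{4}$$

Their second method, HTTCGSC, replaces $y_k$ in (4) by the Li–Fukushima vector [7]

$$z_k=y_k+\Big(C\|g_k\|^p+\max\Big\{0,-\frac{y_k^Ts_k}{\|s_k\|^2}\Big\}\Big)s_k,\qquad C,p>0.\tag{5}$$

Assuming (3), a bounded level set and a Lipschitz gradient, they showed that $g_k\to0$ for HTTCG on uniformly convex functions. For HTTCGSC they showed that $\liminf\|g_k\|=0$ without convexity.

The closest quantitative results that we know fall into two groups. The first controls the directions by restarts or safeguards. It includes the nonconvex complexity bounds of [8–11], the linear convergence near strong minimizers in [9], and the analysis with noise in [12]. The second group treats unrestarted methods but needs convexity. Das Gupta et al. [13] give linear rates for PRP with exact line search on strongly convex functions. Ding et al. [14] give a linear rate for BFGS on convex functions that satisfy the Polyak–Łojasiewicz (PL) inequality [15]

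$$\|g(x)\|^2\ge2\mu\,(f(x)-f_*),\qquad\mu>0.\tag{6}$$

We obtain rates for the two methods of [5] as they stand, with neither restarts nor convexity.

- With a Lipschitz gradient and (6), both methods converge linearly under every Wolfe line search (Theorem 1). For HTTCG the order $\frac{L+1}{\mu}\log\frac1\varepsilon$ is exact if $\sigma_1<1/2$ and $L/\mu$ exceeds a constant (Theorem 5).
- The nonconvex theorem of [5] holds without the secant modification and without a bounded level set, and uniform continuity of the gradient suffices (Theorem 2). A different CG method for non-Lipschitz gradients is studied in [16].
- For analytic functions with a bounded level set, the function values converge at the Łojasiewicz rates known for steepest descent (Theorem 3).
- With a globally Lipschitz gradient and relaxed backtracking, both methods tolerate arbitrary bounded errors in values and gradients (Theorem 4).

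Section 2 proves the underlying inequality and treats PL functions. Section 3 treats general functions and noise. Section 4 contains the lower bound, and Section 5 concludes.

## 2. Motivation and Algorithm

Linear rates are usually derived from a bound on the angle between $d_k$ and $-g_k$. No such bound exists for HTTCG: Section 4.2 gives a PL function on which the cosine of this angle tends to zero geometrically. We therefore measure progress over many iterations. We show that a direction can be poor only if earlier steps have made a correspondingly large amount of progress.

The tendency of PRP-type directions to recover after a short step is classical; it underlies Property (∗) of Gilbert and Nocedal [17]. Bounding a product and then applying the arithmetic–geometric mean (AM–GM) inequality is a device from the analysis of BFGS on convex functions [14,18]. In our argument the hybrid denominator does the work that convexity does there.

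### 2.1. A Common Form of the Two Algorithms

Fix $T\ge0$ and consider the directions

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-t_ks_k)}{D_k}\,s_k-\frac{g_{k+1}^Ts_k}{D_k}\,y_k,\qquad D_k\ge\|g_k\|^2,\quad 0\le t_k\le T.\tag{7}$$

**Algorithm 1 (hybrid three-term family).**

- **Step 0.** Given $x_0$, put $d_0=-g_0$ and $k=0$.
- **Step 1.** Terminate if $g_k=0$.
- **Step 2.** Choose $\alpha_k>0$ and form $x_{k+1}$ by (2).
- **Step 3.** Form $d_{k+1}$ by (7), increase $k$ by one and return to Step 1.

HTTCG is the case $D_k=\max\{y_k^Ts_k,\|g_k\|^2\}$. Because $z_k-y_k$ is a multiple of $s_k$,

$$(g_{k+1}^Tz_k)s_k-(g_{k+1}^Ts_k)z_k=(g_{k+1}^Ty_k)s_k-(g_{k+1}^Ts_k)y_k.$$

Hence HTTCGSC also belongs to the family, with

$$D_k=\max\{z_k^Ts_k,\|g_k\|^2\}\ge C\|g_k\|^p\|s_k\|^2.\tag{8}$$

Throughout, $N\ge1$ is any number of completed iterations, and asymptotic statements refer to runs that do not terminate. The next two lemmas are algebraic. They hold for all positive step sizes and for arbitrary nonzero vectors $g_k$, whether or not these are gradients.

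**Lemma 1.** *The directions of Algorithm 1 satisfy $-g_k^Td_k\ge\|g_k\|^2$ and*

$$\|d_{k+1}\|^2\le\Big(1+\frac{t_k\|s_k\|^2}{D_k}+\frac{\|s_k\|^2\|y_k\|^2}{D_k^2}\Big)\,(-g_{k+1}^Td_{k+1}).\tag{9}$$

**Proof.** The first assertion is the descent property from [5]. It is clear for $k=0$. Suppose that it holds for $k$, so that $s_k\neq0$, and put

$$e=\frac{s_k}{\|s_k\|},\qquad \lambda=\frac{t_k\|s_k\|^2}{D_k},\qquad v=\frac{\|s_k\|}{D_k}\big(y_k-(y_k^Te)e\big).$$

Write $g_{k+1}=be+h$ with $h\perp e$. Then (7) becomes

$$d_{k+1}=-\big((1+\lambda)b-v^Th\big)e-(h+bv).$$

Thus $-g_{k+1}^Td_{k+1}=(1+\lambda)b^2+\|h\|^2\ge\|g_{k+1}\|^2$. Expanding the squares gives

$$(1+\lambda+\|v\|^2)(-g_{k+1}^Td_{k+1})-\|d_{k+1}\|^2=\lambda\|h+bv\|^2+\|v\|^2\|h\|^2-(v^Th)^2\ge0.$$

Since $\|v\|\le\|s_k\|\|y_k\|/D_k$, inequality (9) follows. □

We use the notation

$$a_k=-g_k^Ts_k,\qquad \gamma_k=\frac{a_k}{\|s_k\|}=\frac{-g_k^Td_k}{\|d_k\|},\qquad B=\sqrt{4+T}.$$

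Here $a_k$ is the decrease predicted by the linear model, and $\gamma_k$ is the slope along the search direction. We have $0<\gamma_k\le\|g_k\|$ and $\gamma_0=\|g_0\|$. Call a sequence $m_0,\dots,m_{N-1}$ *admissible* if it is positive, nonincreasing and satisfies $m_k\le\|g_k\|$. Each rate below comes from a suitable choice of this sequence.

**Lemma 2.** *Every admissible sequence satisfies*

$$\frac{m_{k+1}^2}{\gamma_{k+1}^2}\le1+\frac{B^2\|s_k\|^2}{D_k}\qquad(0\le k\le N-2),\tag{10}$$

$$\prod_{k=0}^{N-1}\Big(\frac{\gamma_k^2}{m_k^2}+\frac{B^2a_k^2}{m_k^4}\Big)\ge1,\tag{11}$$

$$\sum_{k=0}^{N-1}\Big(\frac{\gamma_k}{m_k}+\frac{Ba_k}{m_k^2}\Big)\ge N.\tag{12}$$

**Proof.** The two parts of Lemma 1 give

$$\frac{m_{k+1}^2}{\gamma_{k+1}^2}\le\frac{m_{k+1}^2}{\|g_{k+1}\|^2}\Big(1+\frac{t_k\|s_k\|^2}{D_k}+\frac{\|s_k\|^2\|y_k\|^2}{D_k^2}\Big).$$

Since $m_{k+1}\le\min\{\|g_k\|,\|g_{k+1}\|\}$,

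$$\frac{m_{k+1}\|y_k\|}{\|g_{k+1}\|}\le m_{k+1}+\frac{m_{k+1}}{\|g_{k+1}\|}\|g_k\|\le2\|g_k\|\le2\sqrt{D_k}.$$

These two estimates prove (10).

Let $U_k=m_k^2/\gamma_k^2$, and let $Q_k$ be the $k$th factor in (11). From $\|s_k\|=a_k/\gamma_k$ we get

$$U_kQ_k=1+\frac{B^2\|s_k\|^2}{m_k^2}.$$

As $D_k\ge m_k^2$, (10) yields $U_{k+1}\le U_kQ_k$. Moreover, $U_0\le1$ and $U_{N-1}Q_{N-1}\ge1$. Therefore

$$1\le U_{N-1}Q_{N-1}\le Q_0Q_1\cdots Q_{N-1},$$

which is (11). The $k$th summand in (12) is at least $\sqrt{Q_k}$, so (12) follows by AM–GM. □

**Remark 1.** The experiments in [5] use HTTCGSC with $t_k=\max\{0.1,\|z_k\|^2/D_k\}$. Suppose that $\|g_k\|\le G$ for all $k$. By (5), $\|z_k\|\le\|y_k\|+C\|g_k\|^p\|s_k\|$, so (8) gives $t_k\le T+2\|y_k\|^2/D_k$ with $T=0.1+2CG^p$. The proof of Lemma 2 then applies with $B=\sqrt{12+T}$, and so do Theorems 1–4.

**Remark 2.** The family contains linear CG. On a strictly convex quadratic with Hessian $A\preceq I$, linear CG satisfies $d_k^TAd_k\le g_k^TAg_k\le\|g_k\|^2$. Hence $\alpha_k\ge1$ and $y_k^Ts_k\ge\|g_k\|^2$, so HTTCG with exact line search produces the same iterates.

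### 2.2. Convergence for Polyak–Łojasiewicz Functions

Let $\mathbb T=\{x:f(x)\le f_0\}$. This set may be unbounded and nonconvex.

**Assumption 1.** *The function $f$ is continuously differentiable, and $f_*=\inf f>-\infty$.*

**Assumption 2.** *There is $L>0$ with $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathbb T$.*

Under Assumption 1, steps satisfying (3) exist along every descent direction. They keep the iterates in $\mathbb T$ and satisfy

$$\sigma_1a_k\le f_k-f_{k+1},\qquad(1-\sigma_2)\gamma_k\le\frac{y_k^Ts_k}{\|s_k\|}\le\|y_k\|.\tag{13}$$

Steepest descent with such steps has $(f_k-f_{k+1})/\|g_k\|^2\ge\sigma_1(1-\sigma_2)/L$ at each iteration. The next lemma is an averaged counterpart for Algorithm 1.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let the steps satisfy (3). Then every admissible sequence satisfies*

$$\sum_{k=0}^{N-1}\frac{f_k-f_{k+1}}{m_k^2}\ge\frac NK,\qquad\text{where }K=\frac1{\sigma_1}\Big(\frac{L}{1-\sigma_2}+B\Big).\tag{14}$$

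**Proof.** Put $\Lambda=L/(1-\sigma_2)$ and $w_k=a_k/m_k^2$, and let $\bar w$ be the mean of $w_0,\dots,w_{N-1}$. By (13), $\gamma_k\le\Lambda\|s_k\|$, that is, $\gamma_k^2\le\Lambda a_k$. Insert this in (11) and apply AM–GM to each of the two resulting products:

$$1\le\prod_{k<N}w_k\prod_{k<N}(\Lambda+B^2w_k)\le\big(\bar w(\Lambda+B^2\bar w)\big)^N.$$

If $\bar w<1/(\Lambda+B)$, then $B\bar w<1$ and $\bar w(\Lambda+B^2\bar w)\le\bar w(\Lambda+B)<1$, a contradiction. So $\bar w\ge1/(\Lambda+B)$, and the first inequality in (13) gives (14). □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let (6) hold on $\mathbb T$. For Algorithm 1 with any steps satisfying (3),*

$$f_N-f_*\le\Big(1-\frac{2\mu}K\Big)^N\Delta,\qquad\|g_N\|^2\le2L\Big(1-\frac{2\mu}K\Big)^N\Delta.$$

**Proof.** Put $r_k=f_k-f_*$. These numbers decrease strictly, so $r_k>0$ for $k<N$. By (6), the sequence $m_k=\sqrt{2\mu r_k}$ is admissible. For this choice, (14) says that the mean of the nonnegative ratios $r_{k+1}/r_k$ is at most $1-2\mu/K$. Their product is $r_N/r_0$, so AM–GM gives the first bound.

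For the second bound, let $x\in\mathbb T$ with $g(x)\ne0$. As long as the segment from $x$ to $x-\alpha g(x)$ stays in $\mathbb T$,

$$f(x-\alpha g(x))\le f(x)-\alpha(1-L\alpha/2)\|g(x)\|^2.$$

The segment lies in $\mathbb T$ for small $\alpha>0$. By this estimate and continuity, it cannot leave $\mathbb T$ for $\alpha\le1/L$. Taking $\alpha=1/L$ gives $\|g(x)\|^2\le2L(f(x)-f_*)$. □

A uniformly convex function with modulus $\mu$ satisfies (6). Theorem 1 therefore adds a rate to Theorem 1 of [5] and extends it to a class of nonconvex functions.

## 3. Convergence for General Nonlinear Functions

### 3.1. Exact Values and Gradients

**Theorem 2.** *Let Assumption 1 hold, and run Algorithm 1 with any steps satisfying (3).*

*(i) Suppose that $g$ is uniformly continuous on $\mathbb T$. For $\varepsilon>0$, choose $\rho(\varepsilon)>0$ such that $\|g(x)-g(x')\|\le(1-\sigma_2)\varepsilon/2$ whenever $x,x'\in\mathbb T$ and $\|x-x'\|\le\rho(\varepsilon)$. If $\|g_k\|\ge\varepsilon$ for all $k<N$, then*

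$$N\le\frac{2\Delta}{\sigma_1}\Big(\frac1{\varepsilon\rho(\varepsilon)}+\frac B{\varepsilon^2}\Big).$$

*In particular, $\liminf_{k\to\infty}\|g_k\|=0$.*

*(ii) Under Assumption 2,*

$$\sum_{k\ge0}\ \min_{j\le k}\|g_j\|^2\le K\Delta,\qquad\text{and hence}\qquad\min_{j\le k}\|g_j\|=o(k^{-1/2}).$$

**Proof.** (i) If $\|s_k\|\le\rho(\varepsilon)$, then $\gamma_k\le\varepsilon/2$ by (13). Otherwise $\gamma_k\le a_k/\rho(\varepsilon)$. Thus (12) with $m_k=\varepsilon$ gives

$$N\le\frac N2+\Big(\frac1{\varepsilon\rho(\varepsilon)}+\frac B{\varepsilon^2}\Big)\sum_{k<N}a_k.$$

The bound follows from $\sum a_k\le\Delta/\sigma_1$. In an infinite run we conclude that $\inf_k\|g_k\|=0$. No $g_k$ vanishes, so the lower limit is zero.

(ii) Take $m_k=\min_{j\le k}\|g_j\|$. By Lemma 3, every partial sum

$$S_i=\sum_{k=0}^{i}\Big(\frac{f_k-f_{k+1}}{m_k^2}-\frac1K\Big)$$

is nonnegative. Summation by parts gives

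$$f_0-f_N-\frac1K\sum_{k<N}m_k^2=\sum_{i<N-1}S_i(m_i^2-m_{i+1}^2)+S_{N-1}m_{N-1}^2\ge0.$$

Finally, a nonnegative, nonincreasing and summable sequence is $o(1/k)$. □

Uniform continuity on $\mathbb T$ follows from either a bounded level set or a Lipschitz gradient. For functions bounded below, each of the two assumptions in Theorem 2 of [5] is therefore sufficient alone, and the conclusion holds for HTTCG as well.

We turn to last-iterate rates. Let $f_\infty=\lim f_k$, and consider the condition

$$\|g_k\|\ge c\,(f_k-f_\infty)^\theta\quad\text{for all }k,\qquad c>0,\quad\tfrac12\le\theta<1.\tag{15}$$

We use the Łojasiewicz inequality [19]: if $f$ is real analytic, every point $\bar x$ has a neighborhood on which $\|g(x)\|\ge c|f(x)-f(\bar x)|^\theta$ for some $c>0$ and $\theta\in[1/2,1)$.

**Theorem 3.** *Consider an infinite run of Algorithm 1 with steps satisfying (3), and put $r_k=f_k-f_\infty$. Suppose that Assumptions 1 and 2 and condition (15) hold. This is the case whenever $f$ is real analytic and $\mathbb T$ is bounded. Then*

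$$r_N\le\begin{cases}(1-c^2/K)^Nr_0,&\theta=1/2,\\[2pt] \big(r_0^{1-2\theta}+(2\theta-1)c^2N/K\big)^{-1/(2\theta-1)},&\theta>1/2.\end{cases}$$

*For HTTCGSC with $\theta(2+p)<2$, we also have $\sum\|s_k\|<\infty$, and $x_k$ converges to a stationary point.*

**Proof.** First let $f$ be analytic and $\mathbb T$ bounded. Assumptions 1 and 2 hold by compactness. Cover the compact set $\{f=f_\infty\}$ by finitely many open neighborhoods on which the Łojasiewicz inequality holds. All but finitely many iterates lie in their union and have $r_k\le1$. Taking the largest exponent and the smallest constant gives (15) for these iterates. Decreasing $c$ takes care of the others, since $g_k\ne0$.

Under (15), the sequence $m_k=cr_k^\theta$ is admissible. For $\theta=1/2$, argue as in Theorem 1. For $\theta>1/2$, the stated bound follows from

$$\frac{c^2N}K\le\sum_{k<N}\frac{r_k-r_{k+1}}{r_k^{2\theta}}\le\int_{r_N}^{r_0}r^{-2\theta}\,dr.$$

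For HTTCGSC, (8) and (10) give

$$\frac{m_{k+1}^2}{\gamma_{k+1}^2}\le1+\frac{B^2}{C\|g_k\|^p}\le\frac{m_0^p+B^2/C}{m_{k+1}^p}.$$

Hence there is a constant $C'$ such that, for $k\ge1$,

$$\|s_k\|=\frac{a_k}{\gamma_k}\le C'(r_k-r_{k+1})\,r_k^{-\theta(1+p/2)}.$$

As in the finite-length argument of [20], the sum of these terms is at most $C'\int_0^{r_0}r^{-\theta(1+p/2)}dr<\infty$. So $x_k$ converges, and its limit is stationary by Theorem 2. □

### 3.2. Inexact Values and Gradients

Lemma 2 does not require $g_k$ to be a gradient, which makes it applicable to noisy problems. In this subsection only, the algorithm uses values $\tilde f$ and vectors $g_k$ with

$$|\tilde f(x)-f(x)|\le\varepsilon_f,\qquad\|g_k-\nabla f(x_k)\|\le\varepsilon_g.$$

The errors are otherwise arbitrary. The quantities $y_k,d_k,a_k,\gamma_k$ are formed from the inexact $g_k$, while $f_k$ remains the true value. Note that $d_k$ may now be an ascent direction for $f$.

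We use a relaxed Armijo rule of the type in [21]: $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ that satisfies

$$\tilde f(x_k+\alpha d_k)\le\tilde f(x_k)+\sigma_1\alpha g_k^Td_k+3\varepsilon_f.\tag{16}$$

We assume that $\varepsilon_f>0$ or $\varepsilon_f=\varepsilon_g=0$. The search then terminates, by continuity in the first case and by Lemma 1 in the second.

**Theorem 4.** *Let Assumption 1 hold, and let $\nabla f$ be $L$-Lipschitz on $\mathbb R^n$. Put*

$$\tilde K=\frac1{\sigma_1}\Big(1+B+\frac{4L}{1-\sigma_1}\Big),\qquad\varepsilon_*=\max\Big\{\frac{4\varepsilon_g}{1-\sigma_1},\sqrt{20\tilde K\varepsilon_f}\Big\}.$$

*Then Algorithm 1 with the rule (16) satisfies*

$$\min_{k<N}\|\nabla f(x_k)\|\le\varepsilon_g+\max\Big\{\varepsilon_*,\,2\sqrt{\tilde K\Delta/N}\Big\}.\tag{17}$$

*If (6) holds on $\mathbb R^n$, it also satisfies*

$$\min_{k\le N}(f_k-f_*)\le\max\Big\{\varepsilon_*^2/\mu,\ e^{-\mu N/(4\tilde K)}\Delta\Big\}.\tag{18}$$

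**Proof.** Let $(m_k)$ be admissible with $m_{N-1}\ge\varepsilon_*$. We claim that

$$\frac{\gamma_k}{m_k}\le\frac12+\Big(1+\frac{4L}{1-\sigma_1}\Big)\frac{a_k}{m_k^2}.\tag{19}$$

This is clear if $\gamma_k\le m_k/2$. It also holds if $\alpha_k=1$, since then $a_k\ge\|g_k\|^2\ge\gamma_km_k$. In the remaining case the step $2s_k$ was rejected, so

$$f_k-2\sigma_1a_k\le f(x_k+2s_k)\le f_k-2a_k+2\varepsilon_g\|s_k\|+2L\|s_k\|^2.$$

Thus $(1-\sigma_1)\gamma_k\le\varepsilon_g+L\|s_k\|$. Since $\gamma_k>m_k/2$ and $\varepsilon_g\le(1-\sigma_1)m_k/4$, we get $\|s_k\|\ge(1-\sigma_1)m_k/(4L)$. Now (19) follows from $\gamma_k=a_k/\|s_k\|$.

By (16), $\sigma_1a_k\le f_k-f_{k+1}+5\varepsilon_f$. Combining this with (12) and (19) gives

$$\frac N2\le\tilde K\sum_{k<N}\frac{f_k-f_{k+1}+5\varepsilon_f}{m_k^2}.$$

As $5\tilde K\varepsilon_f/m_k^2\le1/4$, we conclude that

$$\sum_{k<N}\frac{f_k-f_{k+1}}{m_k^2}\ge\frac N{4\tilde K}.\tag{20}$$

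Let $m=\min_{k<N}\|g_k\|$. Either $m<\varepsilon_*$, or (20) with $m_k=m$ gives $m^2\le4\tilde K\Delta/N$. This proves (17).

For (18), put $r_k=f_k-f_*$ and $\hat r_k=\min_{j\le k}r_j$. We may suppose that $\hat r_N>\varepsilon_*^2/\mu$. The numbers $m_k=\sqrt{\mu\hat r_k}$ then exceed $\varepsilon_*$. They are admissible, because $\|g_k\|\ge\sqrt2\,m_k-\varepsilon_g\ge m_k$. Set $V_k=r_k/\hat r_k+\log\hat r_k$. Then

$$\frac{r_k-r_{k+1}}{\hat r_k}\le V_k-V_{k+1}.$$

Indeed, equality holds if $\hat r_{k+1}=\hat r_k$. Otherwise $\hat r_{k+1}=r_{k+1}$, and the inequality reduces to $1+\log u\le u$ with $u=r_{k+1}/\hat r_k$. Summing and using (20), we obtain

$$\frac{\mu N}{4\tilde K}\le V_0-V_N\le\log\frac{\Delta}{\hat r_N}.\qquad\square$$

**Remark 3.** The rule (16) uses one gradient per iteration. For exact data and $L\ge1$, Theorem 4 gives $O(L\Delta\varepsilon^{-2})$ gradient evaluations in general and $O(\frac L\mu\log\frac1\varepsilon)$ under (6). These are the orders of the dimension-free lower bounds for first-order methods in [22] and [23], respectively.

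## 4. Worst-Case Results

For fixed $\sigma_1,\sigma_2,T$, the constant $K$ has order $L+1$. We show that both terms are needed in Theorem 1, already in two variables.

**Theorem 5.** *Let $\sigma_1<1/2$ and $0\le t\le T$. There are $\kappa_0,c_0>0$, depending only on $\sigma_1,\sigma_2,T$, with the following property. For all $\mu>0$ and $L\ge\kappa_0\mu$, there exist a function on $\mathbb R^2$ satisfying Assumptions 1 and 2 and (6), and an infinite run of HTTCG with steps satisfying (3), such that*

$$f_N-f_*\ge\tfrac12\exp\Big(-\frac{c_0\mu N}{L+1}\Big)\Delta\qquad\text{for all }N.$$

*In this range, the worst-case number of iterations needed to reach $f_N-f_*\le\varepsilon\Delta$, for $0<\varepsilon\le1/4$, is therefore $\Theta\big(\frac{L+1}\mu\log\frac1\varepsilon\big)$.*

The proof occupies the next two subsections. Points are written $x=(\xi,\zeta)$. Put $\eta=\min\{1/3,\sigma_2,1-2\sigma_1\}$, and choose $L_1\ge1$ such that $23(2L+T)/L^2\le\eta$ for all $L\ge L_1$.

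### 4.1. A Quadratic for Large $L$

Let $L\ge L_1$ and $\mu\le L/8$. Take $f=(L\xi^2+\mu\zeta^2)/2$ and $x_0=(1/L,1/\mu)$. We reproduce the classical zigzag of steepest descent by maintaining

$$g_k=R_k\big((-1)^k,1\big),\qquad R_k>0,\qquad\|d_k+g_k\|\le\eta R_k.\tag{21}$$

This holds for $k=0$. Given (21), write $d_k=-R_k((-1)^ku,v)$ with $u,v\in[1-\eta,1+\eta]$, and choose $\alpha_k=2/(Lu+\mu v)$. Then $g_{k+1}$ has the required form, with

$$1\ge\frac{R_{k+1}}{R_k}=\frac{Lu-\mu v}{Lu+\mu v}\ge1-\frac{4\mu}L\ge\frac12.$$

Moreover, $|g_{k+1}^Ts_k|/a_k\le|u-v|/(u+v)\le\eta$. Since $f$ is quadratic,

$$f_k-f_{k+1}=-\tfrac12(g_k+g_{k+1})^Ts_k\ge\tfrac12(1-\eta)a_k\ge\sigma_1a_k.$$

So (3) holds. Next, $\alpha_k\le3/L$ and $\|d_k\|\le\frac43\|g_k\|$, whence $\|s_k\|\le4\|g_k\|/L$. By (4),

$$\|d_{k+1}+g_{k+1}\|\le\frac{(2L+T)\|s_k\|^2}{\|g_k\|^2}\|g_{k+1}\|\le\frac{16\sqrt2\,(2L+T)}{L^2}R_{k+1}\le\eta R_{k+1}.$$

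This closes the induction. As $f_k$ is proportional to $R_k^2$,

$$f_N/f_0\ge(1-4\mu/L)^{2N}\ge e^{-16\mu N/L}.\tag{22}$$

### 4.2. A Winding Valley for Small $L$

Let $\mu\le1/32$. We first prescribe the iterates and gradients, and then build the function. Put

$$b_k=\mu+\tfrac1{32}(2/3)^k\le\tfrac1{16},\qquad\alpha_k=b_k/\mu\ge1.$$

Starting from $R_0=1$, $q_0=1$ and $q_1=-1$, define

$$R_{k+1}=R_k\sqrt{1-2\sigma_1b_k(1+q_k^2)},\qquad q_{k+2}=\frac{R_kq_k+R_{k+1}q_{k+1}}{R_k+R_{k+1}}.\tag{23}$$

By induction, $|q_k|\le1$ and $\nu_k:=R_{k+1}/R_k\in[\sqrt3/2,1)$. The numbers $\delta_k=(-1)^k(q_k-q_{k+1})$ satisfy $\delta_0=2$ and $\delta_{k+1}=\delta_k/(1+\nu_k)$. Since $\nu_k(1+\nu_k)\ge3/2$,

$$X_k:=\frac{R_k(1+q_k^2)}{\delta_k}\ge\frac{R_k}{\delta_k}\ge\frac12\Big(\frac32\Big)^k.\tag{24}$$

Set $x_0=0$, $x_{k+1}=x_k+\alpha_kd_k$, and

$$g_k=(-1)^k\mu R_k(-q_k,1),\qquad d_k=\mu X_k(1,q_{k+1}).$$

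Direct substitution, with (23) for the last identity, gives

$$d_0=-g_0,\qquad g_k^Td_k=-\|g_k\|^2,\qquad g_{k+1}^Td_k=0,\qquad y_k^Td_{k+1}=0.\tag{25}$$

These are the directions of HTTCG. Indeed, $y_k^Ts_k=\alpha_k\|g_k\|^2\ge\|g_k\|^2$, so (4) produces

$$d=-g_{k+1}+\frac{g_{k+1}^Ty_k}{y_k^Ts_k}\,s_k.$$

This vector satisfies $g_{k+1}^Td=-\|g_{k+1}\|^2$ and $y_k^Td=0$. The nonzero vectors $g_{k+1}$ and $y_k$ are linearly independent, because only the first is orthogonal to $s_k$. Hence $d=d_{k+1}$ by (25).

Write $x_k=(\xi_k,\zeta_k)$. By (24), $h_k:=\xi_{k+1}-\xi_k=b_kX_k\ge1/64$. Let $\varphi$ be the $C^1$ piecewise cubic Hermite interpolant of the data

$$\varphi(\xi_k)=\zeta_k-(-1)^kR_k,\qquad\varphi'(\xi_k)=q_k,$$

extended affinely to $\xi\le0$. Its chord slope $\ell_k$ on $[\xi_k,\xi_{k+1}]$ satisfies $|\ell_k|\le1+2/h_k\le129$. On that interval, with $u=(\xi-\xi_k)/h_k$,

$$\varphi'(\xi)=6u(1-u)\ell_k+(1-4u+3u^2)q_k+(3u^2-2u)q_{k+1}.$$

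Thus $\varphi'$ is bounded and Lipschitz on $\mathbb R$, with absolute constants. Define

$$f(\xi,\zeta)=\frac\mu2\big(\zeta-\varphi(\xi)\big)^2,\qquad\text{so that}\qquad\nabla f=\mu\big(\zeta-\varphi(\xi)\big)\big(-\varphi'(\xi),1\big).$$

Then $f_*=0$, inequality (6) holds everywhere, and $\nabla f(x_k)=g_k$. On $\mathbb T=\{|\zeta-\varphi(\xi)|\le1\}$, both $\zeta-\varphi(\xi)$ and $\varphi'(\xi)$ are bounded and Lipschitz. So Assumption 2 holds with constant $L_0\mu$, where $L_0$ is absolute.

By (23), $f_k-f_{k+1}=\sigma_1\alpha_k\|g_k\|^2$. Together with (25), this verifies (3). Finally,

$$\frac{f_N}{f_0}\ge\prod_{k<N}(1-2b_k)\ge\exp\Big(-4\sum_{k<N}b_k\Big)\ge\tfrac12e^{-4\mu N}.\tag{26}$$

**Proof of Theorem 5.** Take $\kappa_0=\max\{L_0,32L_1\}$ and $c_0=\max\{32,4(L_1+1)\}$. If $L\ge L_1$, then (22) gives the lower bound. If $L<L_1$, then $\mu\le1/32$ and $L_0\mu\le L$, and (26) gives it. The matching upper bound is Theorem 1. □

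**Remark 4.** In the valley, (24) gives $\gamma_k/\|g_k\|\le2\sqrt2\,(2/3)^k$. The directions become orthogonal to the gradients geometrically fast, and yet $f_k$ converges linearly. So Theorem 1 cannot be obtained from an angle condition.

The iterates of HTTCG diverge in this example, since $\xi_k\to\infty$. On the same function, those of HTTCGSC with $p<2$ converge by Theorems 1 and 3. This is a real benefit of the secant modification.

**Remark 5.** Repeat the construction with $b_k=\frac1{32}(2/3)^k$. By (25), the result is a run of the HS and PRP methods, and of their three-term versions, with Wolfe steps and $f_N\ge f_0/2$ for all $N$. These methods can therefore fail on the class covered by Theorem 1. Failure of PRP-type methods on an unbounded level set was shown earlier in [2].

## 5. Conclusions

The bound $D_k\ge\|g_k\|^2$ on the hybrid denominator yields the product inequality (11) for every choice of positive steps. For Lipschitz gradients and Wolfe steps, this inequality gives a linear rate on nonconvex PL functions, whose order is exact for HTTCG in the range of Theorem 5. It also gives Łojasiewicz rates, global convergence under weaker hypotheses than those of [5], and guarantees under bounded noise with relaxed backtracking.

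The bounds for Wolfe steps count iterations, not line search trials. For general nonconvex functions we prove $\liminf\|g_k\|=0$ with an iteration bound. The full limit is obtained only under the hypotheses of Theorem 1 or of the last part of Theorem 3.

## References

1. Powell, M.J.D. Nonconvex minimization calculations and the conjugate gradient method. *Lecture Notes in Math.* **1984**, *1066*, 122–141.
2. Dai, Y.; Han, J.; Liu, G.; Sun, D.; Yin, H.; Yuan, Y. Convergence properties of nonlinear conjugate gradient methods. *SIAM J. Optim.* **2000**, *10*, 345–358.
3. Zhang, L.; Zhou, W.; Li, D. A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.* **2006**, *26*, 629–640.
4. Zhang, L.; Zhou, W.; Li, D. Some descent three-term conjugate gradient methods and their global convergence. *Optim. Methods Softw.* **2007**, *22*, 697–711.
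5. Tian, Q.; Wang, X.; Pang, L.; Zhang, M.; Meng, F. A new hybrid three-term conjugate gradient algorithm for large-scale unconstrained problems. *Mathematics* **2021**, *9*, 1353.
6. Dai, Y.; Liao, L. New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* **2001**, *43*, 87–101.
7. Li, D.; Fukushima, M. A modified BFGS method and its global convergence in nonconvex minimization. *J. Comput. Appl. Math.* **2001**, *129*, 15–35.
8. Chan–Renous-Legoubin, R.; Royer, C.W. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO J. Comput. Optim.* **2022**, *10*, 100044.
9. Neumaier, A.; Kimiaei, M.; Azmi, B. Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. *Numer. Algorithms* **2024**.
10. Kimiaei, M.; Babaie-Kafaki, S. Safeguarded learning-assisted nonlinear conjugate gradient methods. arXiv:2611.25707, 2026.
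11. Mohammad, H.; Muhammad, M.S.; Mohammed, K.; Choi, H. A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration. arXiv:2612.02940, 2026.
12. Berahas, A.S.; O'Neill, M.J.; Royer, C.W. A line search framework with restarting for noisy optimization problems. Preprint, 2025.
13. Das Gupta, S.; Freund, R.M.; Sun, X.A.; Taylor, A. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.
14. Ding, L.; Jin, Q.; Yang, J.; Zhou, B. On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.
15. Polyak, B.T. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.* **1963**, *3*, 864–878.
16. Li, B.; Ni, T.; Zhang, Z. A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient. arXiv:2204.07930, 2022.
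17. Gilbert, J.C.; Nocedal, J. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **1992**, *2*, 21–42.
18. Powell, M.J.D. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. *SIAM–AMS Proc.* **1976**, *9*, 53–72.
19. Łojasiewicz, S. *Ensembles semi-analytiques*; IHÉS: Bures-sur-Yvette, 1965.
20. Absil, P.-A.; Mahony, R.; Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **2005**, *16*, 531–547.
21. Berahas, A.S.; Byrd, R.H.; Nocedal, J. Derivative-free optimization of noisy functions via quasi-Newton methods. *SIAM J. Optim.* **2019**, *29*, 965–993.
22. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* **2020**, *184*, 71–120.
23. Yue, P.; Fang, C.; Lin, Z. On the lower bound of minimizing Polyak–Łojasiewicz functions. In *Proceedings of the 36th Conference on Learning Theory*, 2023.
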